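# Memory-Optimal Online Gradient Computation for Warped Gaussian Processes with Moving Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Warped Gaussian processes (GPs) can be trained online by following the gradient of the instantaneous negative log-likelihood. The known recursion for this gradient, however, is exact only while the warping parameters stay fixed. We give a recursion whose state does not depend on these parameters and which returns the gradient at all of them, and we prove matching memory lower bounds. Exact gradients can be computed in bounded memory if and only if the warpings span a finite-dimensional space. For the standard tanh warping with bounded parameter scales and observations, and a rank-$D$ kernel on a finite input set, accuracy $\varepsilon$ on streams of any length takes $(1+o(1))\gamma D\log(1/\varepsilon)$ numbers, where $\gamma$ is an explicit ratio of elliptic integrals. The recursion also yields an online method whose total loss over $N$ observations is at most $\mathcal O(\log^2N)$ above that of the globally best such warping.

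## 1. Introduction

Gaussian processes (GPs) are a standard tool for regression with uncertainty estimates [2]. Warped GPs [3] extend them to skewed or heavy-tailed data by learning a monotone transformation of the observations. On a data stream, this transformation has to be learned from observations that are no longer stored.

One option is to refit the warping periodically [4]. Recently, Ruiz-Moreno, Slavakis and Beferull-Lozano [1, Thm. 3.1] derived a recursion for the gradient of the instantaneous negative log-likelihood (NLL) and used it to update the warping at every step. Their state variables, however, contain observations that have already been warped. Once the optimizer moves, the recursion no longer returns the gradient, and its output can have the wrong sign (Sec. 2.3).

Parameter-independent summaries are known in related settings. They exist for Box–Cox regression over a prescribed list of parameters [6], and for kernel hyperparameters through interpolation of the inputs [7]. Closest to our construction are the polynomial approximate sufficient statistics of [8, 9], from which we take the idea of expanding in fixed functions. These works do not determine how small the summary can be.

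In this paper, we extend the theorem of [1] from one parameter value to all values at once (Theorem 3.1). We then bound the necessary memory from both sides for general warping families (Theorem 3.2), and determine it, including the leading constant, for the tanh family used in [1, 3] (Theorem 5.1).

Our lower bounds use the Borsuk–Ulam method of [10], which has also been applied to encodings of multisets [11], and the link between widths and Blaschke products [13]. The impossibility results in Theorem 5.1(ii) are related to known bounds on injective multiset encodings [11, 12].

## 2. Background

Consider inputs $\mathbf x_1,\mathbf x_2,\ldots\in\mathcal X$ and observations $y_1,y_2,\ldots$ in an interval $\mathcal Y$.

### 2.1 Warped Gaussian processes

Let $g_\theta$, $\theta\in\Theta\subseteq\mathbb R^r$, be warpings with $g_\theta'>0$, where $g_\theta$ and $g'_\theta$ are differentiable in $\theta$. The model is
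$$[g_\theta(y_1),\dots,g_\theta(y_n)]^\top\sim\mathcal N(\mathbf 0,\mathbf K_n+\sigma^2\mathbf I),$$
where $\sigma>0$ and $\mathbf K_n$ is the Gram matrix of a kernel $\kappa$. With $\mathbf k_n=[\kappa(\mathbf x_i,\mathbf x_n)]_{i<n}$, the prediction weights and the predictive variance are
$$\boldsymbol\omega_n=(\mathbf K_{n-1}+\sigma^2\mathbf I)^{-1}\mathbf k_n,\qquad s_n=\kappa(\mathbf x_n,\mathbf x_n)+\sigma^2-\mathbf k_n^\top\boldsymbol\omega_n .$$
For a scalar or vector function $h$ on $\mathcal Y$, define the innovation
$$e_n[h]=h(y_n)-\sum_{i<n}[\boldsymbol\omega_n]_i\,h(y_i).$$
The instantaneous NLL $\ell_n(\theta)=-\log p(y_n\mid y_1,\dots,y_{n-1},\theta)$ and its gradient are then
$$\ell_n(\theta)=\tfrac12\log(2\pi s_n)+\frac{e_n[g_\theta]^2}{2s_n}-\log g_\theta'(y_n),\tag{1}$$
$$\nabla_\theta\ell_n(\theta)=\frac{e_n[g_\theta]\,e_n[\nabla_\theta g_\theta]}{s_n}-\nabla_\theta\log g'_\theta(y_n).\tag{2}$$

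### 2.2 Recursive and sparse updates

We write $\mathbf K_n=\boldsymbol\Phi_n\boldsymbol\Phi_n^\top$, where the rows $\boldsymbol\phi_i^\top$ are padded with zeros to a common length $D_n$. Two cases are of interest.

- For a kernel of rank $D$, we have $\boldsymbol\phi_i=\boldsymbol\phi(\mathbf x_i)$ for a fixed map whose values span $\mathbb R^D$.
- For an arbitrary kernel with approximate linear dependency (ALD) sparsification [5], $\boldsymbol\phi_i$ holds the Gram–Schmidt coordinates of the projection of $\kappa(\mathbf x_i,\cdot)$ onto the dictionary after step $i$. As in [1], all quantities then refer to the sparsified Gram matrix. The ALD threshold zero gives the exact GP.

With $\mathbf P_n=(\mathbf I+\sigma^{-2}\boldsymbol\Phi_n^\top\boldsymbol\Phi_n)^{-1}$, the usual recursive least-squares identities read
$$\boldsymbol\omega_n=\frac{\boldsymbol\Phi_{n-1}\mathbf P_{n-1}\boldsymbol\phi_n}{\sigma^2},\quad s_n=\sigma^2+\boldsymbol\phi_n^\top\mathbf P_{n-1}\boldsymbol\phi_n,\quad \mathbf P_n=\mathbf P_{n-1}-\frac{\mathbf P_{n-1}\boldsymbol\phi_n\boldsymbol\phi_n^\top\mathbf P_{n-1}}{s_n}.\tag{3}$$
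When $D_n$ grows, $\mathbf P_{n-1}$ is first replaced by $\operatorname{diag}(\mathbf P_{n-1},1)$.

### 2.3 Moving parameters

The algorithm of [1] evaluates (2) with each $y_i$ warped at the parameter $\theta_{i-1}$ that was current when it arrived. Take $\kappa\equiv1$, $\sigma=1$, $g_\theta(y)=\theta y$, $y_1=y_2=3$, $\theta_0=2$ and $\theta_1=1$. Then $\omega_2=1/2$ and $s_2=3/2$. The recursion returns $-1$, whereas $\ell_2'(\theta_1)=1/2$. The kernel has rank one, so sparsification plays no part in this error.

Storing all observations removes the error, but the memory then grows with $n$.

## 3. Recursive gradient computation for all parameters

The innovation $e_n[h]$ is linear in $h$. It therefore suffices to propagate the innovations of a few fixed functions $\boldsymbol\psi:\mathcal Y\to\mathbb R^M$, which we call output features. Starting from $\mathbf U_0=\mathbf 0$, and appending a zero column whenever $D_n$ grows, let
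$$\mathbf u_n=\boldsymbol\psi(y_n)-\mathbf U_{n-1}\boldsymbol\phi_n,\qquad \mathbf U_n=\mathbf U_{n-1}+\frac{\mathbf u_n\boldsymbol\phi_n^\top\mathbf P_{n-1}}{s_n}\in\mathbb R^{M\times D_n}.\tag{4}$$

**Theorem 3.1 (Recursive gradient at every parameter).** *Let $n$ and $\theta$ be arbitrary. Suppose that $\mathbf q(\theta)\in\mathbb R^M$ and $\mathbf Q(\theta)\in\mathbb R^{r\times M}$ satisfy, at the points $y_1,\dots,y_n$,*
$$|g_\theta-\mathbf q(\theta)^\top\boldsymbol\psi|\le\delta,\qquad\|\nabla_\theta g_\theta-\mathbf Q(\theta)\boldsymbol\psi\|_\infty\le\delta,$$
*and that $|g_\theta|\le G$ and $\|\nabla_\theta g_\theta\|_\infty\le G$ at these points. Then*
$$\widehat\nabla_n(\theta)=\frac{\mathbf q(\theta)^\top\mathbf u_n}{s_n}\,\mathbf Q(\theta)\mathbf u_n-\nabla_\theta\log g'_\theta(y_n)\tag{5}$$
*satisfies*
$$\|\widehat\nabla_n(\theta)-\nabla_\theta\ell_n(\theta)\|_\infty\le\lambda_n\,\delta(2G+\delta),\qquad\lambda_n:=\frac{(1+\|\boldsymbol\omega_n\|_1)^2}{s_n}\le\frac n{\sigma^2}.\tag{6}$$
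*If $\mathcal X$ is finite, $\lambda_n$ is bounded uniformly over all $n$ and all input sequences.*

*Proof.* Deferred to Sec. S1. ∎

The choice $\boldsymbol\psi=(g_{\theta_0},\nabla_\theta g_{\theta_0})$ gives $\delta=0$ at the single parameter $\theta_0$ and recovers [1, Thm. 3.1]. The error vanishes at every parameter if the span of $\boldsymbol\psi$ contains
$$\mathcal H=\{g_\theta,\ \partial_{\theta_j}g_\theta:\ \theta\in\Theta,\ j\le r\}.$$

To compare (4) with all other methods, fix a kernel of rank $D\ge1$. A **scheme with memory $m$** consists of the following at each step $n\le N$:

- a state in $\mathbb R^m$, depending arbitrarily on $\mathbf x_1,\dots,\mathbf x_{n-1}$ and continuously on $y_1,\dots,y_{n-1}$;
- an arbitrary decoder, which receives the state, all of $\mathbf x_1,\dots,\mathbf x_n$, the observation $y_n$ and a parameter $\theta\in\Theta$.

The scheme has accuracy $\varepsilon$ if its output is always within $\varepsilon$ of $\nabla_\theta\ell_n(\theta)$ in the norm $\|\cdot\|_\infty$. It need not be linear, recursive or efficient. Quantities that depend only on the inputs, such as $\mathbf P_n$, are not counted. Continuity prevents packing many reals into one, and Theorem 5.1(iii) dispenses with it by counting bits.

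Let $m^\star(N,\varepsilon)$ be the least memory that achieves accuracy $\varepsilon$. Let $\Lambda_N$ be the supremum of $\max\{1,\lambda_n\}$ over $n\le N$ and all inputs. Finally, let
$$d_M=\inf_{\dim V\le M}\ \sup_{h\in\mathcal H}\ \inf_{f\in V}\|h-f\|_{C(\mathcal Y)}$$
be the Kolmogorov width of $\mathcal H$. Throughout, $c$ and $C$ denote positive constants that depend only on the model.

**Theorem 3.2 (Memory for a general warping).** *Let $\mathcal Y=[y^-,y^+]$ with $y^-<y^+$, and let $\Theta$ be compact and convex. Let $g$ and its partial derivatives in $\theta$ be continuous on $\mathcal Y\times\Theta$ and bounded by $G$. For every $M\ge1$:*

*(i) If $\varepsilon>3G\Lambda_Nd_M$, then $m^\star(N,\varepsilon)\le DM$, and (4)–(5) achieves this bound.*

*(ii) If $\varepsilon<c\,d_{M+1}/M^2$ and $N\ge CM^3/d_{M+1}$, then $m^\star(N,\varepsilon)\ge DM$.*

*Moreover, $\sup_Nm^\star(N,0)<\infty$ if and only if $\mathcal H$ spans a finite-dimensional space.*

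*Proof.* Deferred to Sec. S2. ∎

The set $\Theta$ may be an arbitrarily small ball. Thus, confining the optimizer to a small region does not restore exactness.

## 4. Proposed online method

Algorithm 1 combines (3)–(5) with a projected optimizer $\Pi_\Theta$.

> **Algorithm 1.** Online warped GP with a parameter-independent state.
>
> 1. **Choose** $\boldsymbol\psi$, the coefficient maps $\mathbf q$ and $\mathbf Q$, and $\Pi_\Theta$.
> 2. **Initialize** $\theta_0\in\Theta$, $\mathbf P_0=\mathbf I$ and $\mathbf U_0=\mathbf 0$.
> 3. **For** $n=1,2,\dots$
>    - **Observe** $\mathbf x_n$ and $y_n$, form $\boldsymbol\phi_n$, and pad the state if needed.
>    - **Update** $s_n,\mathbf P_n,\mathbf u_n,\mathbf U_n$ by (3) and (4).
>    - **Compute** $\widehat\nabla_n(\theta_{n-1})$ by (5).
>    - **Update** $\theta_n=\Pi_\Theta(\theta_{n-1},\widehat\nabla_n(\theta_{n-1}))$.

Bound (6) holds along every parameter trajectory, whatever the step sizes. The corresponding latent predictive mean at step $n$ is $\mathbf q(\theta)^\top\mathbf U_{n-1}\boldsymbol\phi_n$, for any $\theta$. Apart from the optimizer and the evaluation of $\boldsymbol\psi,\mathbf q,\mathbf Q$, a step costs $\mathcal O(D_n^2+MD_n+rM)$ operations, compared with $\mathcal O(D_n^2+rD_n)$ in [1].

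## 5. Revisiting the tanh warping

**Setting.** The warping used in [1, 3] is
$$g_\theta(y)=y+\sum_{i=1}^ta_i\tanh\big(b_i(y-\tau_i)\big).\tag{7}$$
For positive constants $R$, $A$ and $\beta_0\le\beta$, we take
$$\mathcal Y=[-R,R],\qquad a_i\ge0,\quad \textstyle\sum_ia_i\le A,\qquad\beta_0\le b_i\le\beta,\qquad\tau_i\in\mathbb R.\tag{8}$$
Let $\mathsf K$ be the complete elliptic integral of the first kind as a function of the modulus, and put
$$\gamma=\frac{\mathsf K(\mu')}{\pi\,\mathsf K(\mu)},\qquad\mu=e^{-2\beta R},\quad\mu'=\sqrt{1-\mu^2}.\tag{9}$$
One has $\gamma\le\frac4{\pi^2}(\beta R+\log2)$ [14, Sec. 3].

**Theorem 5.1 (Sharp memory for the tanh warping).** *Consider (7)–(8) with any $t\ge1$ and any kernel of rank $D\ge 1$.*

*(i) There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $N$,*
$$m^\star(N,\varepsilon)\ge\min\Big\{N-2D,\ \gamma D\Big(\log\frac1\varepsilon-5\log\log\frac1\varepsilon\Big)\Big\},$$
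$$m^\star(N,\varepsilon)\le\min\Big\{N-1,\ \gamma D\Big(\log\frac{\Lambda_N}\varepsilon+5\log\log\frac{\Lambda_N}\varepsilon\Big)\Big\}.$$
*Algorithm 1 with explicit output features achieves the logarithmic upper bound. In particular, for finite $\mathcal X$,*
$$\sup_Nm^\star(N,\varepsilon)=(1+o(1))\,\gamma D\log(1/\varepsilon)\qquad(\varepsilon\to0).$$

*(ii) Exact gradients require memory at least $N-2$. If either the bound $\beta$ or the bound $R$ is removed, every finite accuracy requires memory at least $N-2$.*

*(iii) Let the state instead be a bit string. Allow shared randomness, and require only that on each history all answers are $\varepsilon$-accurate with probability at least $1/2$. If $\kappa$ is bounded and $1/\varepsilon\le N\le\varepsilon^{-\mathcal O(1)}$, the least number of bits is of exact order $D\log^2(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Deferred to Sec. S3. ∎

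**Discussion.** The memory does not depend on the number $t$ of terms. The experiment in [1] uses a finite input set. For general inputs, $\Lambda_N=\mathcal O(N)$, so the logarithmic bounds in (i) agree to leading order when $\log N=o(\log(1/\varepsilon))$, and up to a constant factor when $N\le\varepsilon^{-\mathcal O(1)}$.

The optimal features are rational functions of a single tanh. Polynomial features, as in [9], give the Bernstein constant $1/\operatorname{arsinh}(\pi/(2\beta R))$ in place of $\gamma$. This is larger by a factor that tends to $\pi/2$ as $\beta R\to\infty$.

**Learning guarantee.** With correct gradients along the trajectory, the tools of online convex optimization apply. We combine warpings that are linear in their parameters, as in [20], with the online Newton step [19].

**Corollary 5.2.** *Let $\mathcal X$ be finite and $N\ge2$. There are a warping family with $\mathcal O(\log N)$ parameters and a projected optimizer for which Algorithm 1 has exact gradients and, on every stream in $\mathcal X\times[-R,R]$,*
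$$\sum_{n\le N}\ell_n(\theta_{n-1})\le L_N^\star+C\log^2N.$$
*Here $L_N^\star$ is the infimum of the joint NLL over all warpings (7)–(8), with any number of terms.*

*Proof.* Deferred to Sec. S4. ∎

## 6. Conclusion and future work

A single parameter-independent matrix gives the NLL gradient of a warped GP at all warping parameters. Its necessary size is governed by the Kolmogorov widths of the warping family, and for the tanh warping on a finite input set our recursion attains the optimal leading constant. The results take the Gram matrix as given and do not quantify the error of sparsifying it. The exact dependence on $N$ for infinite input sets, and a numerical evaluation, remain for future work.

---

# Supplementary material

## S1. Proof of Theorem 3.1

Let $\mathbf T_n=\sum_{i\le n}\boldsymbol\psi(y_i)\boldsymbol\phi_i^\top$. We claim that $\mathbf U_n=\sigma^{-2}\mathbf T_n\mathbf P_n$. This holds for $n=0$ and is preserved by padding. By (3), $\mathbf P_n\boldsymbol\phi_n=\sigma^2\mathbf P_{n-1}\boldsymbol\phi_n/s_n$. Hence, by induction,
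$$\sigma^{-2}\mathbf T_n\mathbf P_n=\mathbf U_{n-1}-\frac{\mathbf U_{n-1}\boldsymbol\phi_n\boldsymbol\phi_n^\top\mathbf P_{n-1}}{s_n}+\frac{\boldsymbol\psi(y_n)\boldsymbol\phi_n^\top\mathbf P_{n-1}}{s_n}=\mathbf U_n .$$
The formula for $\boldsymbol\omega_n$ in (3) now gives $\mathbf u_n=e_n[\boldsymbol\psi]$. So (5) is (2) with $g_\theta$ and $\nabla_\theta g_\theta$ replaced by $\mathbf q^\top\boldsymbol\psi$ and $\mathbf Q\boldsymbol\psi$. Since
$$|e_n[h]|\le(1+\|\boldsymbol\omega_n\|_1)\max_{i\le n}|h(y_i)|,$$
each coordinate changes by at most $\lambda_n(2G\delta+\delta^2)$.

For $\mathbf v=[-\boldsymbol\omega_n^\top,1]^\top$ we have $s_n=\mathbf v^\top(\mathbf K_n+\sigma^2\mathbf I)\mathbf v\ge\sigma^2\|\mathbf v\|_1^2/n$. This proves $\lambda_n\le n/\sigma^2$.

Finally, let $\mathcal X$ be finite. Then only finitely many vectors $\boldsymbol\phi_i$ can occur, since there are only finitely many ordered dictionaries. For any $\mathbf f\in\mathbb R^{n-1}$, (3) gives $\boldsymbol\omega_n^\top\mathbf f=\boldsymbol\phi_n^\top\hat{\mathbf w}$, where $\hat{\mathbf w}$ is the least-squares solution of
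$$\begin{bmatrix}\boldsymbol\Phi_{n-1}\\ \sigma\mathbf I\end{bmatrix}\mathbf w=\begin{bmatrix}\mathbf f\\ \mathbf 0\end{bmatrix}.$$
The least-squares solution of a system with full column rank is a convex combination of the solutions of its nonsingular square subsystems [18]. Here the matrices of these subsystems belong to a fixed finite set. Hence $|\boldsymbol\omega_n^\top\mathbf f|\le C\|\mathbf f\|_\infty$, that is, $\|\boldsymbol\omega_n\|_1\le C$. As $s_n\ge\sigma^2$, $\lambda_n$ is bounded. ∎

## S2. Proof of Theorem 3.2

For (i), let $\boldsymbol\psi$ span a subspace whose worst-case approximation error $\delta$ on $\mathcal H$ is close enough to $d_M$. Since $\delta\le G$, the claim follows from (6). If $\mathcal H$ has finite-dimensional span, a basis of it gives $\delta=0$. Otherwise $d_M>0$ for all $M$, because linear independence survives small perturbations, and (ii) shows that $m^\star(N,0)$ is unbounded. It remains to prove (ii).

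We use the Borsuk–Ulam theorem in the following form: a continuous map from a sphere about the origin, in any norm on $\mathbb R^l$, into $\mathbb R^{l'}$ with $l'<l$ takes equal values at some pair $\pm\mathbf v$.

### S2.1 What the gradients reveal

Fix $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_D$ with nonsingular Gram matrix $\bar{\mathbf K}$. A *history* consists of $L$ observations $y_{p,1},\dots,y_{p,L}$ at each $\bar{\mathbf x}_p$, in a fixed order, with $DL<N$. For two histories $y$ and $\tilde y$, put
$$\Delta_p[h]=\frac1L\sum_{i=1}^L\big(h(y_{p,i})-h(\tilde y_{p,i})\big).$$
Call the histories *close* if their gradients at step $n=DL+1$ differ by at most $2\varepsilon$ for all $\mathbf x_n$, $y_n$ and $\theta$. Histories that share a state in a scheme of accuracy $\varepsilon$ are close.

**Lemma S2.1.** *Let $w(\theta)=g_\theta(y^+)-g_\theta(y^-)$. Close histories satisfy*
$$\big\|\nabla_\theta\big(w(\theta)\Delta_p[g_\theta]\big)\big\|_\infty\le C_0\varepsilon\quad\text{for all }p\text{ and }\theta,\tag{s1}$$
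*where $C_0$ depends only on $\bar{\mathbf K}$ and $\sigma$.*

*Proof.* Let $f_p(\theta)$ and $\tilde f_p(\theta)$ be the two latent posterior means at $\bar{\mathbf x}_p$. By (1), the two losses at $(\mathbf x_n,y_n)=(\bar{\mathbf x}_p,y)$ differ by
$$\frac{f_p^2-\tilde f_p^2-2g_\theta(y)(f_p-\tilde f_p)}{2s_n}.$$
Subtracting the cases $y=y^-$ and $y=y^+$ gives $\|\nabla_\theta(w\,(f_p-\tilde f_p))\|_\infty\le4\varepsilon s_n$, where $s_n\le\sigma^2+[\bar{\mathbf K}]_{p,p}$.

The vector of posterior means is $\bar{\mathbf K}(\bar{\mathbf K}+\sigma^2\mathbf I/L)^{-1}$ times the vector of latent averages at the $D$ inputs. Thus
$$[\Delta_p[g_\theta]]_p=(\mathbf I+\sigma^2\bar{\mathbf K}^{-1}/L)\,[f_p-\tilde f_p]_p .$$
This matrix does not depend on $\theta$ and is bounded uniformly in $L$. ∎

The proof uses only that $\bar{\mathbf K}$ is nonsingular, so the lemma also applies with fewer than $D$ inputs.

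### S2.2 A well-conditioned evaluation matrix

The next lemma is a maximal-volume argument in the manner of [16].

**Lemma S2.2.** *Let $\mathcal H_0\subset C(\mathcal Y)$ be compact, with width $d_k>0$. There are $\eta_1,\dots,\eta_k\in\mathcal Y$ and $h_1,\dots,h_k\in\mathcal H_0$ such that $\mathbf E=[h_j(\eta_i)-h_j(y^-)]_{i,j}$ satisfies $\|\mathbf E^\top\mathbf v\|_\infty\ge d_k\|\mathbf v\|_\infty/k$ for all $\mathbf v$.*

*Proof.* Let $V_l$ be the largest absolute determinant of an $l\times l$ matrix of this form, with $V_0=1$. Suppose $V_{l-1}>0$, and border a maximizing matrix with an arbitrary point $y$ and function $h\in\mathcal H_0$. The Schur complement is $h(y)$ minus a combination of $1,h_1(y),\dots,h_{l-1}(y)$ whose coefficients do not depend on $y$. Its modulus is at most $V_l/V_{l-1}$. Hence $V_l/V_{l-1}\ge d_l\ge d_k>0$ for $l\le k$, by induction.

Let $\mathbf E$ attain $V_k$. By Cramer's rule, the entries of $\mathbf E^{-1}$ have modulus at most $V_{k-1}/V_k\le1/d_k$. ∎

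### S2.3 The lower bound

Apply Lemma S2.2 to $\mathcal H$ with $k=M+1$. Let $J\ge1$ be an integer and $L=kJ$. To $\xi\in[0,J]^{D\times k}$ associate the history whose observations at $\bar{\mathbf x}_p$ are
$$y^-+\min\{1,\max\{0,\xi_{p,i}-l+1\}\}\,(\eta_i-y^-),\qquad 1\le i\le k,\quad 1\le l\le J.\tag{s2}$$
This history is continuous in $\xi$. For fixed $p$ and $i$, the first $\lfloor\xi_{p,i}\rfloor$ observations equal $\eta_i$, and all the others except at most one equal $y^-$. So the sum of $h_j-h_j(y^-)$ over these $J$ observations is $\xi_{p,i}[\mathbf E]_{i,j}$, up to an error of at most $4G$. The error vanishes when $\xi_{p,i}$ is an integer.

Take $J=\lceil16Gk^2/d_k\rceil$, so that $DL<N$ by the hypothesis on $N$. Suppose that a scheme of accuracy $\varepsilon$ has memory $m<DM$, and fix $\theta_0\in\Theta$. For $\mathbf v\in\mathbb R^{D\times k}$ with $\max_{p,i}|v_{p,i}|=1$, use the history $\xi_{p,i}=J(1+v_{p,i})/2$. Map $\mathbf v$ to the state together with the $D$ averages of $g_{\theta_0}$, one for each input. Since $m+D<Dk$, some pair $\pm\mathbf v$ yields close histories with $\Delta_p[g_{\theta_0}]=0$ for all $p$.

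Integrating (s1) along segments from $\theta_0$ gives $|w(\theta)\Delta_p[g_\theta]|\le C\varepsilon$ on $\Theta$. The function $w$ is continuous and positive on a compact set, so $|\Delta_p[g_\theta]|\le C\varepsilon$. The product rule in (s1) then bounds $\Delta_p[\nabla_\theta g_\theta]$ as well. Therefore $|\Delta_p[h]|\le C\varepsilon$ for all $h\in\mathcal H$.

On the other hand, some row $\mathbf v_p$ has $\|\mathbf v_p\|_\infty=1$, and for this row
$$\max_j|\Delta_p[h_j]|\ge\frac{\|\mathbf E^\top\mathbf v_p\|_\infty}k-\frac{8G}J\ge\frac{d_k}{2k^2}.$$
Hence $\varepsilon\ge c\,d_{M+1}/M^2$, which proves (ii). ∎

## S3. Proof of Theorem 5.1

We use the classical solution of Zolotarev's problem. For any $\eta_1,\dots,\eta_k\in[-R,R]$,
$$\max_{|y|\le R}\prod_{j=1}^k\Big|\tanh\frac{\beta(y-\eta_j)}2\Big|\ge e^{-k/\gamma}.\tag{s3}$$
The left side is at most $2e^{-k/\gamma}$ for the distinct nodes
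$$\eta_j=R+\frac1\beta\log\operatorname{dn}\Big(\frac{2j-1}{2k}\mathsf K(\mu'),\mu'\Big),\tag{s4}$$
where $\operatorname{dn}$ is the Jacobi elliptic function.

To match the usual formulation, put $x=e^{\beta y}$, which turns each factor into $|x-e^{\beta\eta_j}|/(x+e^{\beta\eta_j})$. The square of the smallest possible maximum is the Zolotarev number $Z_k$ of the intervals $\pm[e^{-\beta R},e^{\beta R}]$, and it is attained at (s4) [15]. It satisfies $e^{-2k/\gamma}\le Z_k\le4e^{-2k/\gamma}$ [14, (3.1) and Cor. 3.2].

### S3.1 Upper bound in (i)

Storing the past observations uses memory $N-1$. For the other bound, let $\hat\beta=\beta(1+1/k)$. Let $\hat\gamma$ and $\eta_j$ be given by (9) and (s4) with $\hat\beta$ in place of $\beta$. Since $1/\gamma$ is a smooth function of $\beta$, we have $k/\hat\gamma\ge k/\gamma-C$.

The map $z=\tanh(\hat\beta y/2)$ takes the strip $S=\{|\operatorname{Im}y|<\pi/(2\hat\beta)\}$ conformally onto the unit disk. Let $z_j$ be the image of $\eta_j$, and put
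$$B(z)=\prod_{j=1}^k\frac{z-z_j}{1-z_jz}=\prod_{j=1}^k\tanh\frac{\hat\beta(y-\eta_j)}2.$$
We use the $M=k+1$ output features
$$\psi_0(y)=y,\qquad\psi_j(y)=\frac{B(z)}{B'(z_j)(z-z_j)}\quad(1\le j\le k).\tag{s5}$$
Let $F$ be bounded and analytic on $S$, and regard it as a function on the disk. Apply the residue theorem to $F(\zeta)/(B(\zeta)(\zeta-z))$ on circles of radius tending to one. Since $|B|=1$ on the unit circle, for $|y|\le R$ we obtain
$$\Big|F(y)-\sum_{j=1}^kF(\eta_j)\psi_j(y)\Big|\le\frac{|B(z)|}{1-|z|}\sup_S|F|\le Ce^{-k/\gamma}\sup_S|F|.\tag{s6}$$

For $y\in S$ and $v=b_i(y-\tau_i)$, we have $|\operatorname{Im}v|\le\frac\pi2\frac k{k+1}$, so $\cos(\operatorname{Im}v)\ge1/(k+1)$. Also, $|\cosh v|\ge\cos(\operatorname{Im}v)\cosh(\operatorname{Re}v)$ and $|\sinh v|\le\cosh(\operatorname{Re}v)$. Consequently,
$$|\tanh v|\le k+1,\qquad|\operatorname{sech}^2v|\le(k+1)^2,\qquad|v\operatorname{sech}^2v|\le3(k+1)^2.$$
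The derivatives of $g_\theta$ with respect to $a_i$, $\tau_i$ and $b_i$ are $\tanh v$, $-a_ib_i\operatorname{sech}^2v$ and $(a_i/b_i)\,v\operatorname{sech}^2v$. These functions, and $g_\theta(y)-y$, are therefore analytic and bounded by $Ck^2$ on $S$, uniformly in $\theta$ and $t$.

By (s6), Theorem 3.1 applies with $\delta=Ck^2e^{-k/\gamma}$, with $G\le C$, and with
$$\mathbf q(\theta)=[1,\ g_\theta(\eta_1)-\eta_1,\dots,g_\theta(\eta_k)-\eta_k]^\top,\qquad\mathbf Q(\theta)=[\mathbf 0,\nabla_\theta g_\theta(\eta_1),\dots,\nabla_\theta g_\theta(\eta_k)].$$
Once the $B'(z_j)$ are precomputed, evaluating $\boldsymbol\psi,\mathbf q,\mathbf Q$ costs $\mathcal O(rM)$ operations. Choose
$$M=\big\lfloor\gamma\big(\log(\Lambda_N/\varepsilon)+5\log\log(\Lambda_N/\varepsilon)\big)\big\rfloor .$$
The error (6) is then at most $C\varepsilon/\log^3(\Lambda_N/\varepsilon)$, which is below $\varepsilon$ for small $\varepsilon$. ∎

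### S3.2 Histories separated by one tanh unit

The construction (s2) needs long streams. To use only about one observation per state variable, we adapt the Hobby–Rice parametrization of signed partitions [17]. For $\mathbf v\in\mathbb R^L$ with $\|\mathbf v\|_1\le2R$, let
$$\nu_i=-R+\sum_{j\le i}|v_j|,\qquad y_i(\mathbf v)=\nu_{i-1}+\max\{v_i,0\}\in[-R,R].\tag{s7}$$
These observations are continuous in $\mathbf v$. Put
$$\Delta_{\mathbf v}[h]=\frac1L\sum_{i=1}^L\big(h(y_i(\mathbf v))-h(y_i(-\mathbf v))\big),\qquad h_\tau(y)=\tanh(\beta(y-\tau)).$$

**Lemma S3.1.** *If $\|\mathbf v\|_1=2R$, then $\sup_\tau|\Delta_{\mathbf v}[h_\tau]|\ge cL^{-4}e^{-L/\gamma}$.*

*Proof.* **Step 1: a test function.** Choose signs $\varsigma_i\in\{\pm1\}$ with $v_i=\varsigma_i|v_i|$, and define
$$B_{\mathbf v}(y)=\varsigma_L\prod_{i<L:\ \varsigma_i\ne\varsigma_{i+1}}\tanh\frac{\beta(y-\nu_i)}2,\qquad F(y)=\int_0^yB_{\mathbf v}(\zeta)\operatorname{sech}^2\frac{\beta\zeta}2\,d\zeta .$$
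On $(\nu_{i-1},\nu_i)$, the function $B_{\mathbf v}$ has sign $\varsigma_i$. Therefore
$$L\,\Delta_{\mathbf v}[F]=\sum_i\varsigma_i\int_{\nu_{i-1}}^{\nu_i}F'(y)\,dy=\int_{-R}^R|F'(y)|\,dy\ge\frac2\beta\int_{-\rho}^{\rho}\frac{|\mathsf p(z)|}{\mathsf q(z)}\,dz.\tag{s8}$$
Here $z=\tanh(\beta y/2)$, $\rho=\tanh(\beta R/2)$, $z_i=\tanh(\beta\nu_i/2)$, and
$$\mathsf p(z)=\prod_{i=1}^{L-1}(z-z_i),\qquad\mathsf q(z)=\prod_{i=1}^{L-1}(1-z_iz).$$
The inequality holds because the factors inserted into the product have modulus at most one.

**Step 2: bounding the integral.** By (s3), some $z_*\in[-\rho,\rho]$ has $|\mathsf p(z_*)|/\mathsf q(z_*)\ge e^{-L/\gamma}$. Let $I\subset[-\rho,\rho]$ be an interval of length $\rho/L$ containing $z_*$. Since $|(\log\mathsf q)'|\le L\rho/(1-\rho^2)$, we have $\mathsf q\le C\mathsf q(z_*)$ on $I$.

Markov's inequality for polynomials gives $\max_I|\mathsf p'|\le2L^2\max_I|\mathsf p|/|I|$. So $|\mathsf p|\ge\frac12\max_I|\mathsf p|$ on a subinterval of length $|I|/(4L^2)$. The last integral in (s8) is thus at least $cL^{-3}e^{-L/\gamma}$, and
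$$\Delta_{\mathbf v}[F]\ge cL^{-4}e^{-L/\gamma}.\tag{s9}$$

**Step 3: writing $F$ as a mixture of tanh units.** The function $F$ is analytic for $|\operatorname{Im}\zeta|<\pi/\beta$ and real on $\mathbb R$. On the closed strip $|\operatorname{Im}\zeta|\le\pi/(2\beta)$, we have $|B_{\mathbf v}|\le1$ and $|\operatorname{sech}^2(\beta\zeta/2)|\le2\operatorname{sech}(\beta\operatorname{Re}\zeta)$. Hence $F$ is bounded there. Integrating $F'$ vertically shows that
$$W(\tau):=\frac\beta\pi\operatorname{Im}F\Big(\tau+\frac{\mathrm i\pi}{2\beta}\Big)\quad\text{satisfies}\quad|W(\tau)|\le\operatorname{sech}(\beta\tau).$$

For real $y\neq0$, integrate $F(\zeta)[\coth(\beta(\zeta-y))-\coth(\beta\zeta)]$ around this strip. The residues sum to $F(y)/\beta$, because $F(0)=0$. The vertical sides contribute nothing in the limit, because the bracket tends to zero. On the horizontal sides, $\coth(x\pm\mathrm i\pi/2)=\tanh x$ and $F$ takes conjugate values. This gives
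$$F(y)=\int_{\mathbb R}W(\tau)\,\big(h_\tau(y)-h_\tau(0)\big)\,d\tau ,$$
which also holds at $y=0$. Since $\Delta_{\mathbf v}$ vanishes on constants and $\int|W|\le\pi/\beta$, we get $\Delta_{\mathbf v}[F]\le\frac\pi\beta\sup_\tau|\Delta_{\mathbf v}[h_\tau]|$. Together with (s9), this proves the lemma. ∎

### S3.3 Lower bound in (i)

In (s1), take the coordinate $a_1$, set $b_1=\beta$ and $\tau_1=\tau$, and let all amplitudes tend to zero. With $\mathrm{id}(y)=y$, close histories then satisfy
$$(y^+-y^-)\,|\Delta_p[h_\tau]|\le C_0\varepsilon+2|\Delta_p[\mathrm{id}]|\quad\text{for all }p\text{ and }\tau.\tag{s10}$$

Suppose that $DL<N$ and that a scheme of accuracy $\varepsilon$ has memory $m<D(L-1)$. For $\mathbf v\in\mathbb R^{D\times L}$ with $\max_p\|\mathbf v_p\|_1=2R$, use the history $y_{p,i}=y_i(\mathbf v_p)$ from (s7). Map $\mathbf v$ to the state together with the $D$ averages of the observations. Since $m+D<DL$, some pair $\pm\mathbf v$ yields close histories with $\Delta_p[\mathrm{id}]=0$ for all $p$. Applying Lemma S3.1 and (s10) to a row with $\|\mathbf v_p\|_1=2R$ gives
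$$\varepsilon\ge cL^{-4}e^{-L/\gamma}.\tag{s11}$$

Let $L_\varepsilon=\lceil\gamma(\log(1/\varepsilon)-5\log\log(1/\varepsilon))\rceil+1$. For $1\le L\le L_\varepsilon$, the right side of (s11) is at least $c\,\varepsilon\log(1/\varepsilon)$, so (s11) fails for small $\varepsilon$. Hence $m\ge D(L-1)$ with $L=\min\{\lfloor(N-1)/D\rfloor,L_\varepsilon\}$. Since $D(\lfloor(N-1)/D\rfloor-1)\ge N-2D$, this is the stated bound. ∎

### S3.4 Proof of (ii)

Suppose $m<N-2$, and run the construction of Sec. S3.3 with a single input and $L=N-1$. If $\beta$ or $R$ has been removed, fix any admissible finite value of it for the construction. We obtain close histories with $\Delta_1[\mathrm{id}]=0$ and $\Delta_1[h_\tau]\ne0$ for some $\tau$.

For $\varepsilon=0$, this contradicts (s10). If $\mathcal Y=\mathbb R$, then (s10) holds for arbitrary $y^-<y^+$ with the same $C_0$, and letting $y^+-y^-\to\infty$ gives a contradiction.

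Finally, let the slopes be unbounded. The functional $\Delta_1$ is a nonzero, finitely supported signed measure. Let $\tau$ be one of its atoms, with mass $m_0\neq0$. Use a single active unit, with amplitude $0<a<\min\{A,R|m_0|\}$, slope $b$ and shift $\tau$. Then $w\ge2R$, $|\partial_\tau w|\le ab$ and $|\Delta_1[g_\theta]|\le2a$, so
$$\big|\partial_\tau(w\,\Delta_1[g_\theta])\big|\ge ab\Big(2R\,\big|\Delta_1[\operatorname{sech}^2(b(\cdot-\tau))]\big|-2a\Big).$$
As $b\to\infty$, the bracket tends to $2R|m_0|-2a>0$. This contradicts (s1). ∎

### S3.5 Proof of (iii)

**Lower bound.** The set $\mathcal H_0=\{h_\tau:\tau\in\mathbb R\}\cup\{\pm1\}$ is compact in $C(\mathcal Y)$. Given a $k$-dimensional subspace of $C(\mathcal Y)$, the Borsuk–Ulam theorem yields $\mathbf v\in\mathbb R^{k+1}$ with $\|\mathbf v\|_1=2R$ such that $\Delta_{\mathbf v}$ vanishes on that subspace. Since $\Delta_{\mathbf v}$ has norm at most two, Lemma S3.1 gives $d_k(\mathcal H_0)\ge ck^{-4}e^{-k/\gamma}$.

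Take $k=\lfloor\frac\gamma2\log(1/\varepsilon)\rfloor$ and $J=\lfloor\varepsilon^{-1/3}\rfloor$, so that $DkJ<N$ for small $\varepsilon$. Apply Lemma S2.2 to $\mathcal H_0$, and consider the $(J+1)^{Dk}$ histories (s2) with integer $\xi$. Any two of them satisfy
$$\max_p\sup_\tau|\Delta_p[h_\tau]|\ge\frac{d_k(\mathcal H_0)}{k^2J}\ge ck^{-6}\varepsilon^{5/6}.$$
For small $\varepsilon$, (s10) shows that no two of them are close while also having $|\Delta_p[\mathrm{id}]|\le\varepsilon$ for all $p$.

By averaging, some random seed is accurate on at least half of these histories. Label each of those by its state and by the cells, in a grid of width $\varepsilon$, that contain its $D$ observation averages. The labels are distinct. The number of bits is therefore at least
$$Dk\log_2(J+1)-D\log_2(2R/\varepsilon+1)-1=\Omega\big(D\log^2(1/\varepsilon)\big).$$

**Upper bound.** Take the features (s5) for accuracy $\varepsilon/2$ and replace them by an Auerbach basis of their span. Then $\|\psi_j\|_{C(\mathcal Y)}=1$, and all entries of $\mathbf q$ and $\mathbf Q$ are at most $G+\delta$ in modulus. Store the matrix $\mathbf T_n$ of Sec. S1, rounding each entry of each summand to a multiple of $\varrho\le1$.

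We have $\mathbf u_n=\boldsymbol\psi(y_n)-\sigma^{-2}\mathbf T_{n-1}\mathbf P_{n-1}\boldsymbol\phi_n$, with $\|\mathbf P_{n-1}\|_2\le1$ and $\boldsymbol\phi_n$ bounded. So $\|\mathbf u_n\|_\infty\le CN$, and rounding changes each entry of $\mathbf u_n$ by at most $CN\varrho$. It therefore changes (5) by at most $CM^2N^2\varrho$. With $\varrho=\varepsilon/(2CM^2N^2)$, each of the $DM$ entries needs $\mathcal O(\log(MN/\varepsilon))$ bits. The total is $\mathcal O(D\log^2(1/\varepsilon))$. ∎

## S4. Proof of Corollary 5.2

Let $\boldsymbol\psi(y)=[1,y,\dots,y^{r-1}]^\top$ with $r\ge2$. Put $g_\theta(y)=y+\theta^\top\boldsymbol\psi(y)$ on $\mathcal Y$, continued along its tangent lines outside $\mathcal Y$, with
$$\Theta=\big\{\theta:\ |\theta^\top\boldsymbol\psi|\le A+1\ \text{ and }\ -\tfrac12\le\theta^\top\boldsymbol\psi'\le A\beta+1\ \text{ on }\mathcal Y\big\}.$$
This set is compact and convex, with nonempty interior. By Theorem 3.1, the gradients are exact and $\lambda_n\le C$. The constants below do not depend on $r$, $t$ or $N$.

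**Approximation.** The derivative of any warping (7)–(8) is analytic and bounded by $1+2A\beta$ for $|\operatorname{Im}y|\le\pi/(4\beta)$. By Bernstein's theorem, it is approximated on $\mathcal Y$ by polynomials at a uniform geometric rate. Integrating, we find that for some $r=\mathcal O(\log N)$, every such warping is within $1/N$ of some $g_\theta$ with $\theta\in\Theta$, in both value and derivative on $\mathcal Y$. By (1), their joint NLLs differ by at most $C$.

**Regret.** We follow the analysis of [19] in affine-invariant form. Write
$$\nabla_n=\nabla_\theta\ell_n(\theta_{n-1})=\frac{e_n[g_{\theta_{n-1}}]}{s_n}\mathbf u_n-\frac{\boldsymbol\psi'(y_n)}{g'_{\theta_{n-1}}(y_n)} .$$
On $\Theta$, we have $e_n[g_\theta]^2/s_n\le C$ and $\frac12\le g'_\theta\le A\beta+2$. Hence, for a constant $\alpha>0$ and all $\theta\in\Theta$,
$$\nabla^2_\theta\ell_n(\theta)=\frac{\mathbf u_n\mathbf u_n^\top}{s_n}+\frac{\boldsymbol\psi'(y_n)\boldsymbol\psi'(y_n)^\top}{g_\theta'(y_n)^2}\succeq\alpha\nabla_n\nabla_n^\top.\tag{s12}$$
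The same bounds give $|\nabla_n^\top\mathbf v|\le C$ for $\mathbf v\in\Theta-\Theta$. By John's theorem, there is $\mathbf H_0\succ0$ such that $\Theta-\Theta$ lies between the $\mathbf H_0$-balls of radii $r^{-1/2}$ and $1$. Thus $\nabla_n^\top\mathbf H_0^{-1}\nabla_n\le Cr$.

Let $\mathbf H_n=\mathbf H_{n-1}+\nabla_n\nabla_n^\top$, and let $\theta_n$ be the $\mathbf H_n$-projection of $\theta_{n-1}-\alpha^{-1}\mathbf H_n^{-1}\nabla_n$ onto $\Theta$. Taylor's formula, (s12) and the nonexpansiveness of the projection give, for all $\theta\in\Theta$,
$$\ell_n(\theta_{n-1})-\ell_n(\theta)\le\frac\alpha2\Big(\|\theta_{n-1}-\theta\|^2_{\mathbf H_{n-1}}-\|\theta_n-\theta\|^2_{\mathbf H_n}\Big)+\frac{\nabla_n^\top\mathbf H_n^{-1}\nabla_n}{2\alpha}.$$
Moreover, $\nabla_n^\top\mathbf H_n^{-1}\nabla_n\le\log(\det\mathbf H_n/\det\mathbf H_{n-1})$. Summing over $n\le N$ and applying the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf H_0^{-1}\mathbf H_N$ yields
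$$\sum_{n\le N}\big(\ell_n(\theta_{n-1})-\ell_n(\theta)\big)\le\frac\alpha2+\frac r{2\alpha}\log(1+CN)=\mathcal O(\log^2N).$$
Together with the approximation step, this proves the corollary. ∎
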